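# The Inherent Width of Automatic Taylor Remainder Bounds: A Lower Bound for Every Expression and a Matching Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The AutoBound algorithm of Streeter and Dillon converts a symbolic expression for a function $f$ into an interval $I$ such that the Taylor remainder lies in $I(x-x_0)^k$ throughout a trust region. The interval is usually wider than necessary. Its width depends on how $f$ is written and on the rules used for the atomic functions, and it has not been known how much of the excess is avoidable.

We settle this question for univariate functions and every degree $k$, to first order in the size of the trust region. To each function built from arithmetic, powers, $\exp$, $\log$ and several common activations, we attach a Laurent polynomial that can be computed in one forward pass. Its $\ell_1$ norm is the optimal ratio between the width of $I$ and the width of the trust region. The proof has two parts:

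1. Using Ax's theorem in transcendence theory, we show that no equivalent expression and no choice of rules does better, except at finitely many centers.
2. We construct a single expression, exactly equal to $f$, on which the unmodified algorithm comes arbitrarily close to this bound at every center in a given compact interval.

As a consequence, the first-order overestimation of rational functions, and of softplus networks of any depth, can be made arbitrarily small by rewriting. For other functions, every rewriting is exponentially worse than the classical interval baseline. Adding the single atomic function $e^y-y$ removes the obstruction for all of these functions at once. The case $k=0$ gives the same results for the dependency problem of ordinary interval arithmetic.

# 1 Introduction

Automatic differentiation returns the same derivatives for any two expressions that define the same function. Automatic remainder bounds do not have this property. When a bound is loose, one can try to rewrite the expression, or to supply better rules for its atomic functions. It is useful to know in advance how much these efforts can achieve.

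We study this question for AutoBound1D [12]. Given an expression for $f$, a center $x_0$, a radius $\epsilon$ and a degree $k$, the algorithm returns an interval $I$ with

$$f(x_0+z)\in\sum_{j<k}f_{[j]}(x_0)z^j+Iz^k\qquad\text{for all }|z|\le\epsilon,$$

where $f_{[j]}\triangleq f^{(j)}/j!$. We measure tightness by the *width rate* $\operatorname{width}(I)/(2\epsilon)$ as $\epsilon\to0$. The narrowest valid interval, called *sharp*, has width rate $|f_{[k+1]}(x_0)|$.

In this regime, Streeter and Dillon show that their algorithm beats a classical baseline by a factor of at least $k+1$ on polynomials in monomial form, centered at $0$. They leave its tightness on general functions open [12, §2.3.3].

We determine the best width rate obtainable from any expression and any rules. We split $f_{[k+1]}$ into finitely many pieces $\lambda_{f,m}$, indexed by an integer *level* $m$, and prove that the pieces depend only on the function $f$. Cancellation within a level can be recovered by rewriting, and cancellation between levels cannot:

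$$\text{sharp rate}=\Big|\sum_m\lambda_{f,m}(x_0)\Big|,\qquad\text{best rate for AutoBound1D}=\sum_m\big|\lambda_{f,m}(x_0)\big|.$$

## 1.1 Outline

- Chapter 2 defines the levels and proves the lower bound (Theorems 1 and 2).
- Chapter 3 gives the matching construction (Theorem 3), and shows that one more atomic function closes the gap to the sharp rate (Theorem 4).

Chapter 4 contains applications, Chapter 5 reviews earlier work, and Chapter 6 concludes. The main proofs are in Appendix A.

## 1.2 An End-to-End Example

Take $k=1$ and $x_0=1$, and compare two bell-shaped functions:

$$f(x)=\exp(-x^2),\qquad g(x)=(1+x^2)^{-1}.$$

We omit terms of order $\epsilon^2$. For $f$, the algorithm first encloses the slope of $-x^2$ in $-2+[-\epsilon,\epsilon]$. It then encloses the slope of $\exp$ in $e^{-1}(1+[-\epsilon,\epsilon])$, and multiplies to obtain

$$I=e^{-1}\big(-2+[-3\epsilon,3\epsilon]\big).$$

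The width rate is $3/e$, while the sharp rate is $f_{[2]}(1)=1/e$. The squaring contributes $-1/e$ to $f_{[2]}(1)$, the exponential contributes $2/e$, and the algorithm has added their absolute values.

For $g$ the two contributions are $-1/4$ and $1/2$, so the algorithm again loses a factor of 3. This loss can be repaired. The equivalent expression

$$g(x)=1-\frac x2+(x-1)^2\cdot\frac{x}{2(1+x^2)}$$

has the sharp rate $1/4$ at $x_0=1$. Theorem 3 will provide one expression for $g$ that is nearly sharp at all centers in any given compact interval.

No such repair exists for $f$. Mark a contribution with a factor $t$ whenever it enters an exponential. The two contributions then add up to $(2x^2-t)e^{-x^2}$. The expressions $\exp(-x^2/n)^n$ and $\exp(1-2x)\exp(-(x-1)^2)$ give the same polynomial in $t$, and Theorem 1 will show that every expression does. Consequently, every expression for $f$ loses a factor of at least $(2x_0^2+1)/|2x_0^2-1|$ at all but finitely many centers.

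# 2 A Lower Bound for Every Expression

## 2.1 Background: The AutoBound1D Algorithm

An *expression* starts from $x$ and real constants, and defines further variables by equations $v=\sigma(u_1)$ or $v=\sigma(u_1,u_2)$. Its last variable is its value. We allow the atomic functions

$$+,\quad\times,\quad y^p\ (p\in\mathbb R),\quad\exp,\quad\log,\quad\mathrm{softplus},\quad\mathrm{sigmoid},\quad\tanh,\quad\mathrm{relu}.$$

For $k\ge1$, AutoBound1D stores two objects for each variable $v$. The first is an interval $Y_v$ containing the range of $v$ on the trust region. The second is an enclosure

$$v(x_0+z)\in P_v(z)=\sum_{j<k}v_{[j]}(x_0)z^j+I_vz^k\qquad(|z|\le\epsilon),$$

which is exact for $x$ and for constants. The rules that compute $P_v$ are hyperparameters. By [12, Definition 4], they must satisfy

$$|z|\le\epsilon\ \text{ and }\ y_i\in P_{u_i}(z)\cap Y_{u_i}\ \text{for all }i\quad\Longrightarrow\quad\sigma(y)\in P_v(z).\tag{1}$$

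We call any choice of $(P_v,Y_v)$ with these properties *admissible*. It may depend on $f$, $x_0$ and $\epsilon$ in any way.

The *default* rules add enclosures coefficientwise. For a product, they expand $P_{u_1}P_{u_2}$ as an interval polynomial $\sum_lQ_lz^l$. For $v=\sigma(u)$, they expand

$$\sum_{j<k}\sigma_{[j]}(u(x_0))B^j+AB^k,\qquad B=P_u-u(x_0),$$

in the same way, where $A$ is the sharp interval for $\sigma$ at $u(x_0)$ over $Y_u$ [13]. In both cases $I_v=\sum_{l\ge k}Q_l[-\epsilon,\epsilon]^{l-k}$. The default $Y_v$ is contained in the interval evaluation of $P_v$ on $[-\epsilon,\epsilon]$.

We also allow $k=0$, with $I_x=[x_0-\epsilon,x_0+\epsilon]$ and $Y_v=I_v$. The default rules are then those of ordinary interval arithmetic.

## 2.2 Definitions and Notation

Fix $k\ge0$ and a compact interval $J$ with nonempty interior.

**Definition 1 (Regular expression).** An expression is *regular on $J$* if the following hold on $J$:

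- The arguments of logarithms and non-integer powers are positive.
- The arguments of negative integer powers are nowhere zero.
- The argument of each relu is nowhere zero or identically zero.

Every variable of a regular expression is analytic near $J$, and each relu acts as the identity or as zero. All expressions below are regular on $J$. For an expression with kinks, our lower bound applies on each subinterval where it is regular.

**Definition 2 (Source).** The *source* of an equation $v=\sigma(u_1,\dots)$ is the function

$$s_v\triangleq v_{[k+1]}-\sum_i\partial_i\sigma\cdot(u_i)_{[k+1]},$$

where $\partial_i\sigma$ is evaluated at the arguments of the equation.

The source is the part of $v_{[k+1]}$ that is created by the equation itself. It is zero for a sum. For $v=uw$ and for $v=\sigma(u)$, it is respectively

$$\sum_{i=1}^ku_{[i]}w_{[k+1-i]}\qquad\text{and}\qquad\sum_{j=2}^{k+1}\sigma_{[j]}(u)\sum_{\substack{i_1+\dots+i_j=k+1\\ i_1,\dots,i_j\ge1}}u_{[i_1]}\cdots u_{[i_j]}.\tag{2}$$

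These formulas use only the coefficients of order at most $k$ of the arguments. For $k=0$, all sources vanish.

## 2.3 The Level Polynomial

**Definition 3 (Level polynomial and inherent width).** Let $t$ be an indeterminate. Set $\Lambda_c=0$ for constants, and $\Lambda_x=x_{[k+1]}$, which is $1$ if $k=0$ and $0$ otherwise. For each equation, set

$$\Lambda_v=t^a\sum_i\partial_i\sigma\cdot\Lambda_{u_i}+t^bs_v,\tag{3}$$

with the exponents in Table 1. Write $\Lambda_v=\sum_{m\in\mathbb Z}\lambda_{v,m}t^m$, so that each $\lambda_{v,m}$ is a function on $J$. The *inherent width* of $v$ is

$$N_v\triangleq\sum_m|\lambda_{v,m}|.$$

**Table 1: Exponents in the recursion (3).**

| Atomic function | $a$ | $b$ |
|---|---|---|
| $+$, $\times$, $y^p$, relu | $0$ | $0$ |
| $\exp$, sigmoid, $\tanh$ | $1$ | $0$ |
| $\log$ | $-1$ | $-1$ |
| softplus | $0$ | $-1$ |

By induction, $\Lambda_v(1)=v_{[k+1]}$, so $N_v\ge|v_{[k+1]}|$. For an expression with $n$ equations, evaluating $N_f(x_0)$ takes $O(n^2)$ operations in addition to Taylor-mode differentiation.

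**Theorem 1.** *Two expressions with the same value $f$ on $J$ have the same level polynomial $\Lambda_f$.*

The proof fixes $t$ and finds a derivation $D$ with $\Lambda_v(t)=v_{[k+1]}+Dv$ for every variable of both expressions. The right side depends only on the function $v$. Ax's theorem guarantees that no hidden identity among exponentials prevents $D$ from existing.

## 2.4 The Lower Bound

**Theorem 2.** *Let $E$ be any expression for $f$. For all but finitely many $x_0\in J$, every admissible choice of enclosures satisfies*

$$\liminf_{\epsilon\to0}\frac{\operatorname{width}(I_f)}{2\epsilon}\ge N_f(x_0).$$

*The possible exceptions are the critical points of the nonconstant variables of $E$. For $k=0$ there are no exceptions.*

The idea is that (1) forces a rule to allow for independent errors in its arguments. The width rate therefore grows along the expression at least as fast as the $\ell_1$ norm in (3) can.

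# 3 A Matching Construction

## 3.1 The Width Rate of the Default Rules

Call an expression *basic* if it uses only $+$, $\times$, $\exp$, $\log$, and $y^p$ with $p\in\mathbb Q\setminus\{0,1,2,\dots\}$. Sharp enclosures for these atomic functions are available in closed form [13, Theorem 1]. Call a basic expression *algebraic* if it contains no $\exp$ or $\log$.

Let $\bar s_v$ be the sum of the absolute values of all terms in (2), with $\bar s_v=0$ for a sum. Define

$$W_c=0,\qquad W_x=x_{[k+1]},\qquad W_v=\sum_i|\partial_i\sigma|\,W_{u_i}+\bar s_v.\tag{4}$$

We write $W_E$ for this function at the last variable of $E$. Unlike $N_f$, it depends on the expression.

**Proposition 1.** *On a basic expression $E$ for $f$, the default rules give*

$$\operatorname{width}(I_f)\le2\epsilon\,W_E(x_0)+O(\epsilon^2),$$

*uniformly in $x_0\in J$.*

## 3.2 Nearly Optimal Expressions

We first show that algebraic expressions can approximately produce any prescribed $(k+1)$st derivative, with almost no cancellation.

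**Lemma 1.** *Let $\psi$ be a smooth, compactly supported function on $\mathbb R$. There are algebraic expressions $E_n$, with values $u_n$, such that $(u_n)_{[k+1]}\to\psi$ in $C^\infty(J)$ and $W_{E_n}\to|\psi|$ uniformly on $J$.*

These expressions lie entirely on level $0$. For large $n$, the operations

$$u\mapsto n(e^{u/n}-1)\qquad\text{and}\qquad u\mapsto n\log(1+u/n)$$

move an expression up or down one level, while barely changing its value or its $W$. We can therefore approximate each level of $f$ separately. The main work is to prove that the remaining error has an *exact* expression with small $W$. This gives the following theorem.

**Theorem 3.** *Let $f$ have a regular expression on $J$, and let $\eta>0$. There is a basic expression $E$, with value exactly $f$, such that $W_E\le N_f+\eta$ on $J$. On this expression the default rules give, uniformly in $x_0\in J$,*

$$\operatorname{width}(I_f)\le2\epsilon\big(N_f(x_0)+\eta\big)+O(\epsilon^2).$$

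Thus Theorem 2 cannot be improved for any $f$ or any $k$.

## 3.3 Adding One Atomic Function

To get below $N_f$ within this framework, one must enlarge the set of atomic functions. One addition suffices. Let $\omega(y)\triangleq e^y-y$. For $k\ge1$ its sharp enclosures follow at once from those of $\exp$, and for $k=0$ its range is determined by its values at the end points and at $0$.

**Theorem 4.** *If basic expressions may also use $\omega$, then Theorem 3 holds with $|f_{[k+1]}|$ in place of $N_f$.*

## 3.4 Limitations

Our results concern univariate functions, exact real arithmetic, and the limit $\epsilon\to0$. We do not bound the length of the expressions in Theorems 3 and 4, and the constant in $O(\epsilon^2)$ depends on the expression. These theorems show what is achievable, but they do not provide a practical compiler.

The lower bound applies to algorithms that propagate degree $k$ enclosures. One can obtain the sharp rate at degree $k$ by propagating degree $k+1$ enclosures and lowering the degree at the end. Theorem 2 then applies to the degree $k+1$ enclosures that were computed.

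## 3.5 Future Work

Three questions remain: how the length of an optimal expression depends on $\eta$, how the invariant changes when trigonometric functions are allowed, and what replaces it for the multivariate tensor enclosures of [12].

# 4 Applications

## 4.1 Functions Whose Overestimation Is Removable

If $\Lambda_f$ has only one level, then $N_f$ is the sharp rate.

**Corollary 1.** *In each of the following cases, for every $\eta>0$, some expression for $f$ gives a default width rate within $\eta$ of the sharp rate at all centers in $J$:*

1. *$f$ is built by $+$, $\times$ and powers from $x$, constants, and exponentials of polynomials of degree at most $k$.*
2. *$f$ is a softplus network of any width and depth, restricted to a line in its input space.*

*Proof.* In case 1, a polynomial of degree at most $k$ has $\Lambda=0$, so only level $0$ occurs. In case 2, affine operations have no source. Only level $-1$ occurs if $k\ge1$, and only level $0$ occurs if $k=0$. Apply Theorem 3. ∎

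Case 1 includes the worked example $e^x/(2+x)$ of [12]. For $k=2$ and $x_0=0$, the expression used there has rate $7/48$, while the inherent width is $1/48$.

## 4.2 Comparison with the Classical Baseline

The baseline obtains $I$ by evaluating an expression for $f_{[k]}$ in interval arithmetic. The advantage of AutoBound1D on polynomials [12, Theorem 2] can be reversed by composing with a single exponential, and no rewriting or tuning restores it.

**Corollary 2.** *Let $k=2$, $J=[0,\frac12]$, $p_n=-\sum_{j=1}^n(-x)^j/j$, and $f_n=\exp(p_n)$. For large $n$, every expression for $f_n$ and every admissible choice of enclosures has width rate at least $1/4$ at all but finitely many centers in $J$. The baseline achieves width rate $O(n^22^{-n})$ throughout $J$.*

*Proof.* We have $p_n\to\log(1+x)$ and $f_n\to1+x$ in $C^\infty(J)$. By (3), the coefficient at level 1 is

$$f_n\cdot(p_n)_{[3]}\to\frac1{3(1+x)^2}.$$

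The coefficients at levels 0 and 1 sum to $(f_n)_{[3]}\to0$. Hence $N_{f_n}\to\frac23(1+x)^{-2}\ge\frac8{27}$ uniformly, and Theorem 2 applies.

For the baseline, write $f_n''=q_n\exp(p_n)$, where

$$q_n=p_n''+(p_n')^2=\sum_{j=n-1}^{2n-2}(2n-1-j)(-x)^j.$$

Use these monomial forms, and compute $W$ at degree $0$. On $J$, both $q_n$ and its $W$ are $O(n^22^{-n})$, while $\exp(p_n)$ and its $W$ are bounded. Apply Proposition 1 at degree $0$. ∎

## 4.3 The Dependency Problem in Interval Arithmetic

For $k=0$, our theorems identify the first-order part of the dependency problem that survives all rewriting. For example, if $p$ is a polynomial, then

$$\Lambda_{e^x-p}=te^x-p',\qquad N_{e^x-p}=e^x+|p'|.$$

Thus the interval evaluation of any expression for the approximation error $e^x-p(x)$ is asymptotically at least as wide as that of $e^x$ itself, however accurate $p$ is. This difficulty is familiar in the certification of approximation errors [4], and Theorem 2 shows that it is inherent.

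Taking $p=x$ shows that the obvious expression for $e^x-x$ is optimal. By Theorem 4, making this one function atomic removes the obstruction for all the others.

# 5 Related Work

The closest work is that of Streeter and Dillon [12, 13]. They introduce AutoBound, derive sharp enclosures for atomic functions, and compare these methods with the baseline on shrinking trust regions. They observe that the expression matters, but do not optimize over expressions. For $k=1$, their enclosures are the interval slopes of Krawczyk and Neumaier [7].

For $k=0$, Moore [9] showed that interval evaluation is exact when each variable occurs once, and introduced centered forms, which use a different expression at each center. The recursion (4) at degree $0$ is the pointwise form of a standard Lipschitz estimate [10]. Hertling [5] proved that formulas using the four arithmetic operations cannot in general enclose a range with better than quadratic error. His result concerns the order of convergence. Ours gives the optimal first-order constant for each function, with one expression serving all centers.

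Related questions arise in neural network verification. Baader et al. [2] and Wang et al. [14] construct networks that *approximate* a given function and have nearly exact interval bounds. Mirman et al. [8] prove that exact interval analysis is impossible for ReLU networks representing certain non-invertible functions. Baader et al. [3] show that it is possible for monotone univariate piecewise linear functions, using sums of step functions. Lemma 1 is a smooth, higher-order analogue of that construction. Our obstruction has a different origin from the one in [8], since it is present on intervals where $f$ is analytic and strictly monotone.

Theorem 1 rests on Ax's theorem [1]. Using differential algebra to control identities among elementary functions goes back to Risch [11], and Ax's theorem is used to extend derivations in work of Kirby [6]. Appendix A also uses the standard method of obtaining a smooth functional calculus from a polynomial growth bound. To our knowledge, the level polynomial and its connection to overestimation are new, including for $k=0$.

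# 6 Summary and Conclusions

We have separated the first-order overestimation of AutoBound1D into a part that belongs to the expression and a part that belongs to the function. Rewriting can make the first part arbitrarily small. The second part is $N_f-|f_{[k+1]}|$, which can be computed from any expression for $f$. Apart from finitely many centers, neither rewriting nor better rules can reduce it, but adding the atomic function $e^y-y$ eliminates it.

# References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[2] M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.

[3] M. Baader, M. N. Müller, Y. Mao, and M. Vechev. Expressivity of ReLU-networks under convex relaxations. *ICLR*, 2024. arXiv:2311.04015.

[4] S. Chevillard, J. Harrison, M. Joldeş, and C. Lauter. Efficient and accurate computation of upper bounds of approximation errors. *Theoretical Computer Science*, 412, 2011.

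[5] P. Hertling. A lower bound for range enclosure in interval arithmetic. *Theoretical Computer Science*, 279, 2002.

[6] J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42, 2010.

[7] R. Krawczyk and A. Neumaier. Interval slopes for rational functions and associated centered forms. *SIAM Journal on Numerical Analysis*, 22, 1985.

[8] M. Mirman, M. Baader, and M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.

[9] R. E. Moore. *Interval Analysis*. Prentice-Hall, 1966.

[10] A. Neumaier. *Interval Methods for Systems of Equations*. Cambridge University Press, 1990.

[11] R. H. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics*, 101, 1979.

[12] M. Streeter and J. V. Dillon. Automatically bounding the Taylor remainder series: Tighter bounds and new applications. arXiv:2212.11429, 2022.

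[13] M. Streeter and J. V. Dillon. Sharp Taylor polynomial enclosures in one dimension. arXiv:2308.00679, 2023.

[14] Z. Wang, A. Albarghouthi, G. Prakriya, and S. Jha. Interval universal approximation for neural networks. *POPL*, 2022.

# Appendix A: Proofs

## A.1 Proof of Theorem 1

We use the following case of [1, Theorem 3].

**Theorem (Ax).** *Let $K$ be a differential field of characteristic $0$ with field of constants $C$. Let $n\ge1$, and let $u_1,\dots,u_n\in K$ and $y_1,\dots,y_n\in K\setminus\{0\}$ satisfy $y_j'=u_j'y_j$. If the $u_j$ are linearly independent over $\mathbb Q$ modulo $C$, then $C(u_1,\dots,u_n,y_1,\dots,y_n)$ has transcendence degree at least $n+1$ over $C$.*

**Step 1: Reduction to $+$, $\times$, $\exp$, $\log$.** Replace the other atomic functions as follows:

- Write softplus as $\log(1+\exp y)$, and sigmoid and $\tanh$ as rational functions of $\exp y$.
- Write non-integer powers as $\exp(p\log y)$.
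- Write integer powers using products and $y^{-1}=\pm\exp(-\log(\pm y))$.
- Write relu as $y$ or $0$.

Following (3) through each replacement gives $\Lambda_v=t^a\sigma'(u)\Lambda_u+t^bs$, with the exponents of Table 1 and some function $s$ free of $t$. Setting $t=1$ shows that $s=s_v$. The replacements therefore do not change $\Lambda$.

**Step 2: Counting derivations.** Concatenate the two expressions. Let $K$ be the field of quotients of real analytic functions on the interior of $J$. Let $F\subseteq K$ be generated over $\mathbb R(x)$ by all the variables.

Each $\exp$ or $\log$ equation gives a pair of variables $(u,y)$ with $y=e^u$. Among these pairs, choose $(u_j,y_j)_{j\le n}$ so that the $u_j$ form a basis of the $\mathbb Q$-span of all the $u$, modulo constants. By Ax's theorem, $F$ has transcendence degree at least $n$ over $\mathbb R(x)$. This is trivial if $n=0$.

Let $\mathcal D$ be the $K$-vector space of derivations $F\to K$ that vanish on $\mathbb R(x)$. In characteristic $0$ its dimension equals this transcendence degree, so $\dim\mathcal D\ge n$.

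**Step 3: Choosing a derivation.** Fix a real $t\ne0$. For $D\in\mathcal D$ and a pair $(u,y)$, put

$$\gamma_D(u)=Dy/y-t\,Du.$$

There are integers $q\ne0$ and $q_j$, and a constant $c$, with $qu=\sum_jq_ju_j+c$. Then $y^q=e^c\prod_jy_j^{q_j}$, and hence

$$q\,\gamma_D(u)=\sum_jq_j\gamma_D(u_j).\tag{5}$$

Suppose that $\gamma_D(u_j)=0$ for all $j$. By (5), $Dy=ty\,Du$ for every pair. Induction along the expression shows that $D$ vanishes on all variables, so $D=0$.

The linear map $D\mapsto(\gamma_D(u_j))_j$ from $\mathcal D$ to $K^n$ is therefore injective. Since $\dim\mathcal D\ge n$, it is also surjective. Choose $D$ with $\gamma_D(u_j)=(t-1)(u_j)_{[k+1]}$ for all $j$. By (5), every pair then satisfies

$$Dy/y=t\,Du+(t-1)u_{[k+1]}.\tag{6}$$

**Step 4: Identifying $\Lambda$.** We show by induction that $\Lambda_v(t)=v_{[k+1]}+Dv$. This holds for $x$ and for constants. It is preserved by sums and products, by Definition 2 and the Leibniz rule. For an equation $y=\exp(u)$, (3) and (6) give

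$$\Lambda_y(t)=ty\,(u_{[k+1]}+Du)+y_{[k+1]}-y\,u_{[k+1]}=y_{[k+1]}+Dy.$$

For an equation $u=\log(y)$, they give

$$\Lambda_u(t)=t^{-1}\big(Dy/y+u_{[k+1]}\big)=u_{[k+1]}+Du.$$

Both level polynomials thus equal $f_{[k+1]}+Df$ at $t$. Since $t\ne0$ was arbitrary, they are equal. ∎

## A.2 Proof of Theorem 2

If $k\ge1$, assume that $x_0$ is not a critical point of any nonconstant variable. By analyticity, this excludes finitely many points of $J$. All coefficients below are evaluated at $x_0$.

Call a real number $\rho$ *allowed for $v$* if $\rho=0$ or $|\rho|<N_v$. We prove by induction that, for each allowed $\rho$,

$$v_{[k]}+\rho\epsilon\in I_v\qquad\text{for all sufficiently small }\epsilon.\tag{7}$$

The theorem is the case $v=f$.

For $\rho=0$, (7) follows from $v(x_0+z)\in P_v(z)$ by letting $z\to0$. This settles every variable that is a constant function, since such a variable has $N_v=0$ by Theorem 1. The claim for $v=x$ is immediate.

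Now let $v=\sigma(u_1,\dots)$ be nonconstant, so that $\sigma$ is analytic near its arguments. Fix allowed numbers $\rho_i$ for the $u_i$, fix $0<|\theta|<1$, and put

$$z=\theta\epsilon,\qquad y_i=\sum_{j\le k}(u_i)_{[j]}z^j+\rho_i\epsilon z^k.$$

By induction, $y_i\in P_{u_i}(z)$ for small $\epsilon$. We also have $y_i\in Y_{u_i}$:

- If $k=0$, then $Y_{u_i}=I_{u_i}$.
- If $u_i$ is constant, then $\rho_i=0$ and $y_i=u_i(x_0)$.
- Otherwise $y_i=u_i(x_0)+\theta\epsilon\,u_i'(x_0)+O(\epsilon^2)$ with $u_i'(x_0)\ne0$. Hence $y_i$ lies between $u_i(x_0-\epsilon)$ and $u_i(x_0+\epsilon)$.

Next,

$$y_i-u_i(x_0+z)=\epsilon z^k\big(\rho_i-\theta(u_i)_{[k+1]}\big)+O(\epsilon^{k+2}).$$

Expanding $\sigma$ to first order and using Definition 2, we obtain

$$\sigma(y)=\sum_{j\le k}v_{[j]}z^j+\epsilon z^k\Big(\theta s_v+\sum_i\partial_i\sigma\cdot\rho_i\Big)+O(\epsilon^{k+2}).$$

By (1), $I_v$ contains a point of the form

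$$v_{[k]}+\epsilon\Big(\theta s_v+\sum_i\partial_i\sigma\cdot\rho_i\Big)+O(\epsilon^2).$$

The quantity in parentheses can be made arbitrarily close to either of $\pm\big(|s_v|+\sum_i|\partial_i\sigma|N_{u_i}\big)$. By (3) and the triangle inequality, this magnitude is at least $N_v$. Since $I_v$ is an interval, (7) follows. ∎

## A.3 Proof of Proposition 1

We show by induction that every point of $I_v$ is within $\epsilon W_v+O(\epsilon^2)$ of $v_{[k]}$. All error terms are uniform, by regularity and compactness. For $k=0$, the inductive step is the mean value theorem. Let $k\ge1$. Sums are immediate.

For $v=uw$, the coefficient $Q_k$ is the Leibniz formula for $v_{[k]}$, with $I_u$ and $I_w$ in place of $u_{[k]}$ and $w_{[k]}$. It lies within $\epsilon(|w|W_u+|u|W_w)+O(\epsilon^2)$ of $v_{[k]}$. The coefficient $Q_{k+1}$ lies within $O(\epsilon)$ of $s_v$ and is multiplied by $[-\epsilon,\epsilon]$. Higher coefficients contribute $O(\epsilon^2)$.

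For $v=\sigma(u)$, the interval $Y_u$ lies within $\epsilon|u_{[1]}|+O(\epsilon^2)$ of $u(x_0)$. By Taylor's theorem, the sharp interval $A$ lies within $\epsilon|\sigma_{[k+1]}u_{[1]}|+O(\epsilon^2)$ of $\sigma_{[k]}$. The coefficient $Q_k$ is the chain rule formula for $v_{[k]}$, with $I_u$ and $A$ in place of $u_{[k]}$ and $\sigma_{[k]}$. It therefore lies within

$$\epsilon\big(|\sigma'|W_u+|\sigma_{[k+1]}u_{[1]}^{k+1}|\big)+O(\epsilon^2)$$

of $v_{[k]}$. The second summand accounts for the term $j=k+1$ of (2). The coefficient $Q_{k+1}$ lies within $O(\epsilon)$ of the sum of the other terms of (2), and higher coefficients again contribute $O(\epsilon^2)$. ∎

## A.4 Proof of Lemma 1

Fix a rational $\delta\in(0,1)$, and write $x_+=\max(x,0)$. We build a smoothed multiple of $x_+^{k+\delta}$ from the equations

$$w=1+x\cdot x,\qquad r=w^{1/2}-x,\qquad q=r^{2k+4},$$

$$H=(1+q)^{-1},\qquad U=1+xH,\qquad G=\delta\binom{k+\delta}{k+1}^{-1}U^{k+\delta},$$

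where $q$ is computed by repeated multiplication. For $x<0$ we have $r>1+|x|$, so $|x|H<1$. Hence $U>0$, and the expression is regular on all of $\mathbb R$.

**Step 1: Behavior at infinity.** Write $\langle v\rangle=W_v+\sum_{j=1}^{k+1}|v_{[j]}|$. We have $w_{[j]}=O(w^{1-j/2})$ and $W_w=O(w^{(1-k)/2})$. The chain rule and (4) then give $\langle r\rangle=O(1)$ on $\mathbb R$.

The quantity $\langle q\rangle$ is bounded by a sum of products of $2k+4$ factors. In each product at most $k+1$ factors differ from $r$, and those factors are $O(1)$. There are two cases.

- As $x\to+\infty$, we have $r\asymp1/x$. Thus $q$ and $\langle q\rangle$ are $O(x^{-k-3})$, and so are $1-H$ and $\langle H\rangle$.
- As $x\to-\infty$, we have $r\asymp|x|$ and $\langle q\rangle=O(q)$. Thus $H$ and $\langle H\rangle$ are $O(1/q)=O(|x|^{-k-3})$.

It follows that, as $|x|\to\infty$ and for $0\le j\le k+1$,

$$U_{[j]}=(1+x_+)_{[j]}+O(|x|^{-k-2}),\qquad W_U=(x_+)_{[k+1]}+O(|x|^{-k-2}).$$

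Let $\kappa_\delta(x)=\delta x^{\delta-1}$ for $x>0$, and $\kappa_\delta(x)=0$ otherwise. Substitute the last estimates into (2) and (4) for $G$. As $x\to-\infty$, every term is $O(|x|^{-2})$. As $x\to+\infty$, each error $O(x^{-k-2})$ is multiplied by $O(x^{k-1+\delta})$, and the main term is $\delta(1+x)^{\delta-1}$.

Thus both $G_{[k+1]}$ and $W_G$ equal $\kappa_\delta+O(|x|^{\delta-2})$ at infinity. In particular, each differs from $\kappa_\delta$ by a function in $L^1(\mathbb R)$.

**Step 2: Rescaling.** By induction on (4), substituting $(x-\tau)/h$ for $x$, with $h>0$, changes $W(x)$ to $h^{-k-1}W((x-\tau)/h)$. Put $G^h(x)=h^{k+\delta}G(x/h)$. Since $\kappa_\delta(x)=h^{\delta-1}\kappa_\delta(x/h)$, both $G^h_{[k+1]}$ and $W_{G^h}$ are within $O(h^\delta)$ of $\kappa_\delta$ in $L^1(\mathbb R)$.

**Step 3: Summing translates.** For $\alpha>0$, consider the finite sum

$$u(x)=\sum_{\tau\in\alpha\mathbb Z}\alpha\,\psi(\tau)\,G^h(x-\tau).$$

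As $\alpha\to0$, these Riemann sums satisfy $u_{[k+1]}\to\psi*G^h_{[k+1]}$ in $C^\infty(J)$, and $W_u\to|\psi|*W_{G^h}$ uniformly on $J$. Derivatives of a convolution can be placed on $\psi$. As $h\to0$, the two limits therefore converge, in the same senses, to $\psi*\kappa_\delta$ and $|\psi|*\kappa_\delta$.

Finally, $\int_0^R\kappa_\delta=R^\delta\to1$ as $\delta\to0$, for every $R>0$. Hence $\phi*\kappa_\delta\to\phi$ uniformly on $J$ for every continuous, compactly supported $\phi$. Apply this to $|\psi|$ and to all derivatives of $\psi$, and take a diagonal sequence. ∎

## A.5 Proof of Theorem 3

We measure each function by its best expression, and complete the resulting normed algebra. An identity in the completion will then yield exact expressions.

### A.5.1 The Normed Algebra

Let $\mathcal A$ be the algebra of functions on $J$ that have a basic expression. By Step 1 of A.1, it contains the value of every regular expression. Define

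$$\|u\|=\sum_{j=0}^k\|u_{[j]}\|_\infty+\inf_E\|W_E\|_\infty,$$

where $E$ ranges over basic expressions with value $u$. By (2) and (4), this is a norm and $\|uv\|\le\|u\|\,\|v\|$.

Let $\mathcal B$ be the completion of $\mathcal A$. The inclusion $\mathcal A\to C^k(J)$ extends to a continuous homomorphism $b\mapsto\hat b$. Let $\mathcal M$ be its kernel.

For $b\in\mathcal B$ and $g\in C(J)$, write $b\preceq g$ if there are basic expressions $E_n$ whose values tend to $b$ in $\mathcal B$ and which satisfy $W_{E_n}\le g+o(1)$ uniformly on $J$.

**Lemma 2.**

1. *If $b\preceq g$ and $b'\preceq g'$, then $cb+b'\preceq|c|g+g'$ for $c\in\mathbb R$. If $b_n\preceq g_n$, $b_n\to b$, and $g_n\to g$ uniformly, then $b\preceq g$.*
2. *$\|b\|=\sum_{j\le k}\|\hat b_{[j]}\|_\infty+\min\{c\in\mathbb R:b\preceq c\}$. In particular, $b\preceq\|b\|$.*
3. *If $u\in\mathcal A$, $u\preceq g$ and $\eta>0$, then some basic expression with value exactly $u$ has $W\le g+\eta$.*
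4. *If $\mu\in\mathcal M$ and $\mu\preceq g$, then $b\mu\preceq|\hat b|g$ for every $b\in\mathcal B$.*

*Proof.* Part 1 follows from (4) and a diagonal argument.

For part 2, the function $\nu(b)=\|b\|-\sum_{j\le k}\|\hat b_{[j]}\|_\infty$ is continuous, and equals $\inf_E\|W_E\|_\infty$ on $\mathcal A$. Hence $b\preceq c$ implies $\nu(b)\le c$. Nearly optimal expressions for any sequence tending to $b$ show that $b\preceq\nu(b)$.

For part 3, let $u_n$ be the value of $E_n$. Since $\|u-u_n\|\to0$, the differences $u-u_n$ have expressions with $W\to0$ uniformly. Add these expressions to $E_n$.

For part 4, take expressions with values $u_n\to\mu$ and $W_{u_n}\le g+o(1)$. Take expressions with values $b_n\to b$ and bounded $W$. Since $u_n\to0$ in $C^k(J)$, (4) gives $W_{b_nu_n}=|b_n|W_{u_n}+o(1)$. ∎

Parts 2 and 4 give $\|b\mu\|\le\|\hat b\|_\infty\|\mu\|$ for $\mu\in\mathcal M$. Hence $\mathcal M^2=0$, and $b\mu$ depends on $b$ only through $\hat b$. By the Weierstrass theorem, this multiplication extends to make $\mathcal M$ a module over $C(J)$. In this module, $\mu\preceq g$ implies $\phi\mu\preceq|\phi|g$.

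**Lemma 3.** *Let $L:C(J)\to\mathcal M$ be linear, and suppose that $L\phi\preceq C|\phi|$ for a constant $C$ and all $\phi$. Then $L\phi=\phi\,L1$.*

*Proof.* Subtracting the map $\phi\mapsto\phi\,L1$ and increasing $C$, we may assume that $L1=0$. Given $\phi$ and $\eta>0$, choose a finite continuous partition of unity $(\chi_i)$ and constants $c_i$ with $|\phi-c_i|\le\eta$ on the support of $\chi_i$. Then

$$L\phi=\sum_i\chi_i\,L(\phi-c_i)\preceq C\sum_i\chi_i|\phi-c_i|\le C\eta.$$

Thus $\|L\phi\|\le C\eta$ for every $\eta>0$. ∎

### A.5.2 Level Zero

**Lemma 4.** *There is a continuous algebra homomorphism $\pi:C^{k+1}(J)\to\mathcal B$ that fixes polynomials and satisfies $\widehat{\pi u}=u$ and $\pi u\preceq|u_{[k+1]}|$.*

*Proof.* We first define $\pi$ on $C^\infty(J)$. Let $T_n$ be the Chebyshev polynomials rescaled to $J$, computed by

$$T_{2n}=2T_nT_n-1,\qquad T_{2n+1}=2T_nT_{n+1}-T_1.$$

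We have $|T_n|\le1$ on $J$, and Markov's inequality gives $(T_n)_{[j]}=O(n^{2j})$. By (4), the numbers $\beta_n=\max_{j\le n}\|W_{T_j}\|_\infty$ satisfy $\beta_{2n}\le4\beta_n+O(n^{2k+2})$. Hence $\|T_n\|=O(n^{2k+3})$.

The Chebyshev coefficients of a smooth function satisfy $|c_n(u)|\le C_l\|u\|_{C^l}\,n^{-l}$ for every $l$. Therefore $\pi u=\sum_nc_n(u)T_n$ defines a continuous linear map $C^\infty(J)\to\mathcal B$, with $\widehat{\pi u}=u$. It fixes polynomials, which are dense in $C^\infty(J)$, so it is multiplicative.

We next show by induction that $\pi v=v$ for every variable of an algebraic expression. Sums and products are clear, and reciprocals follow from uniqueness of inverses. Suppose that $v=u^{i/j}$, with integers $i$ and $j\ge1$, and that $\pi u=u$. Write $\pi v=v+\mu$ with $\mu\in\mathcal M$. Since $\mu^2=0$,

$$v^j=u^i=(\pi v)^j=v^j+jv^{j-1}\mu.$$

As $v$ is invertible, $\mu=0$.

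Now let $p$ be a polynomial, and apply Lemma 1 with $\psi=p_{[k+1]}$ on $J$. A polynomial of degree at most $k$, written in monomial form, has $W=0$. Adding such a polynomial to each $E_n$, we can arrange that $u_n\to p$ in $C^\infty(J)$. Then $u_n=\pi u_n\to\pi p=p$ in $\mathcal B$, which proves that $p\preceq|p_{[k+1]}|$.

In particular, $\|p\|\le\sum_{j\le k+1}\|p_{[j]}\|_\infty$. Polynomials are dense in $C^{k+1}(J)$, so $\pi$ extends continuously to this space. Its stated properties pass to the limit. ∎

For $u\in\mathcal A$, define $\Delta u=u-\pi u\in\mathcal M$. The map $\Delta$ is linear and vanishes on polynomials. Since $\pi$ is multiplicative and $\mathcal M^2=0$,

$$\Delta(uv)=u\,\Delta v+v\,\Delta u.\tag{8}$$

### A.5.3 Shifting Between Levels

**Lemma 5.** *There is a linear bijection $S:\mathcal B\to\mathcal B$ such that $\widehat{Sb}=\hat b$, such that $Sb\preceq g$ if and only if $b\preceq g$, and such that*

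$$Su=\pi u+e^{-u}\Delta(e^u)\qquad\text{for }u\in\mathcal A.\tag{9}$$

*Proof.* Define $S$ on $\mathcal A$ by (9). It is additive by (8), and $\widehat{Su}=u$. Put $a_n=n(e^{u/n}-1)$. Applying (8) to $e^u=(e^{u/n})^n$ gives $\Delta a_n=e^{u/n}e^{-u}\Delta(e^u)$. Also $a_n\to u$ in $C^{k+1}(J)$. Therefore

$$a_n=\pi a_n+\Delta a_n\to Su\quad\text{in }\mathcal B.\tag{10}$$

Suppose that $u\preceq g$, and choose expressions $E_n$ for $u$ with $W_{E_n}\le g+o(1)$. The expression $n(\exp(E_n/n)-1)$ has value $a_n$. Every term in the source of its outer exponential has at least two factors $u_{[i]}/n$, so its $W$ is $e^{u/n}W_{E_n}+O(1/n)$. By (10), $Su\preceq g$.

Conversely, suppose that $Su\preceq g$. By Lemma 2, $a_n\preceq g+\|a_n-Su\|$, so $a_n$ has an expression $E_n$ with $W_{E_n}\le g+o(1)$. The expression $n\log(1+E_n/n)$ has value $u$, and its $W$ is $e^{-u/n}W_{E_n}+O(1/n)$. Thus $u\preceq g$.

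By part 2 of Lemma 2, $S$ is an additive isometry. It is therefore real-linear, and extends to an isometry of $\mathcal B$. The equivalence between $Sb\preceq g$ and $b\preceq g$ extends by parts 1 and 2.

Finally, for $u\in\mathcal A$ and large $n$, (9) gives

$$S\big(n\log(1+u/n)\big)=\pi\big(n\log(1+u/n)\big)+(1+u/n)^{-1}\Delta u\ \longrightarrow\ \pi u+\Delta u=u.$$

The range of $S$ is closed and contains $\mathcal A$, so $S$ is onto. ∎

### A.5.4 Decomposing a Function into Levels

For $m\in\mathbb Z$, put $\xi_m=S^m(x^{k+1})-x^{k+1}\in\mathcal M$. Then $\xi_0=0$ and $S\xi_m=\xi_{m+1}-\xi_1$.

For $u\in C^{k+1}(J)$, the element $S^m\pi u-\pi u$ lies in $\mathcal M$ and is $\preceq2|u_{[k+1]}|$. It vanishes when $u_{[k+1]}=0$, so it is a linear function of $u_{[k+1]}$. Lemma 3 gives

$$S^m\pi u=\pi u+u_{[k+1]}\,\xi_m.\tag{11}$$

Applying Lemma 3 to $\phi\mapsto S(\phi\mu)$ also shows that $S(\phi\mu)=\phi\,S\mu$ for $\mu\in\mathcal M$.

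For a Laurent polynomial with continuous coefficients, define

$$\Gamma\Big(\sum_m\phi_mt^m\Big)=\sum_m\phi_m\xi_m.$$

This map annihilates terms that are free of $t$. For every variable $u$, we have $S\Gamma\Lambda_u=\Gamma(t\Lambda_u)-\Lambda_u(1)\xi_1$. Since $\Lambda_u(1)=u_{[k+1]}$, adding (11) with $m=1$ gives

$$S(\pi u+\Gamma\Lambda_u)=\pi u+\Gamma(t\Lambda_u).\tag{12}$$

Take an expression for $f$ that uses only $+$, $\times$, $\exp$ and $\log$. We claim that $\Delta v=\Gamma\Lambda_v$ for each of its variables. Both sides vanish for $x$ and for constants. For sums and products, both sides obey the same recursion, by (3) and (8).

Now let $y=e^u$ be the pair of variables in an $\exp$ or a $\log$ equation. In either case, (3) shows that $t\Lambda_u-\Lambda_y/y$ is free of $t$. Hence $\Gamma(t\Lambda_u)=y^{-1}\Gamma\Lambda_y$. Subtracting (12) from (9) gives

$$S(\Delta u-\Gamma\Lambda_u)=y^{-1}(\Delta y-\Gamma\Lambda_y).$$

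Since $S$ is injective, the claim holds for $u$ if and only if it holds for $y$. This completes the induction.

For each of the finitely many $m\ne0$ that occur in $\Lambda_f$, choose $u_m\in C^{k+1}(J)$ with $(u_m)_{[k+1]}=\lambda_{f,m}$. Put $u_0=f-\sum_{m\ne0}u_m$, so that $(u_0)_{[k+1]}=\lambda_{f,0}$. By (11) and the claim,

$$\sum_mS^m\pi u_m=\pi f+\Gamma\Lambda_f=\pi f+\Delta f=f.$$

Lemmas 4 and 5 give $S^m\pi u_m\preceq|\lambda_{f,m}|$, and therefore $f\preceq N_f$. Part 3 of Lemma 2 supplies the required expression, and Proposition 1 gives the bound on its width. ∎

## A.6 Proof of Theorem 4

Allow $\omega$ in basic expressions. The set $\mathcal A$ is unchanged, although its norm may decrease. The arguments of A.3 and A.5 apply without modification, since they do not use Theorem 1.

Let $E$ be an expression for $u\in\mathcal A$. With $a_n$ as in (10), the function $a_n-u$ has the expression $n(\omega(E/n)-1)$. Since $\omega'(y)=e^y-1$, the $W$ of this expression is

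$$|e^{u/n}-1|\,W_E+O(1/n),$$

which tends to $0$ uniformly. Also $a_n-u\to0$ in $C^k(J)$. Hence $a_n\to u$ in $\mathcal B$, and (10) shows that $S$ is the identity.

The decomposition in A.5.4 now reads $f=\sum_m\pi u_m=\pi f$. By Lemma 4, $f\preceq|f_{[k+1]}|$. Part 3 of Lemma 2 and Proposition 1 complete the proof. ∎
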